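# A MICROLOCAL RELATIONSHIP BETWEEN MAXIMUM PRINCIPLE AND DYNAMIC PROGRAMMING FOR STATE-CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with Lipschitz dynamics and running cost, under the usual convexity assumption on the velocities. The final cost is lower semicontinuous, the intermediate and final constraints are arbitrary closed sets, and a Lipschitz pathwise inequality constraint is allowed. No controllability is assumed, so the value function may be discontinuous and take infinite values. We prove that every optimal process has a Pontryagin multiplier, normal or abnormal, that is at every time a normal vector to the epigraph of the value function, in the sense of the microsupport of Kashiwara and Schapira. The same multiplier satisfies the time-space sensitivity relation at almost every time. These relations involve no convex hull, and they are sharper than those of Clarke and Vinter even for Lipschitz value functions. As a consequence, the co-state is a limit of rescaled gradients of every sequence of smooth functions that converges to the value function locally uniformly or increasingly.

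**Mathematics Subject Classification.** 49K15, 49L20, 49J52, 35A27.

*Keywords and phrases:* maximum principle, state constraints, sensitivity relations, discontinuous value function, microsupport.

## 1. INTRODUCTION

This paper asks in which sense the co-state of the maximum principle is a gradient of the value function, when state constraints deprive that function of regularity. Fix times $0<t_1<\dots<t_m=T$. For $(t,x)\in[0,T]\times\mathbb R^d$, let $\vartheta(t,x)$ be the value of the problem

$$
\begin{aligned}
\text{minimize }\ &\varphi(\mathbf x(T))+\int_t^T\ell(s,\mathbf x(s),\mathbf u(s))\,ds\\
\text{subject to }\ &\dot{\mathbf x}(s)=f(s,\mathbf x(s),\mathbf u(s)),\quad \mathbf u(s)\in U\ \text{ a.e.},\quad \mathbf x(t)=x,\\
&\mathbf x(t_i)\in C_i\ \text{ for } t_i\ge t,\qquad g(s,\mathbf x(s))\le0\ \text{ for } s\in[t,T].
\end{aligned}\tag{1.1}
$$

The associated Hamiltonians are

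$$H(t,x,u,p,\lambda_0)=-p\cdot f(t,x,u)-\lambda_0\,\ell(t,x,u),\qquad \mathcal H=\max_{u\in U}H .$$

Without constraints, and if everything is smooth, the co-state $p$ of an optimal trajectory $\bar x$ equals $\nabla_x\vartheta(t,\bar x(t))$. When $\vartheta$ is only Lipschitz, Clarke and Vinter [9] and Vinter [19] showed respectively that co-states can be chosen with

$$p(t)\in\partial_x\vartheta(t,\bar x(t))\ \text{ a.e.},\qquad \big(\mathcal H(t,\bar x(t),p(t),1),p(t)\big)\in\partial_{t,x}\vartheta(t,\bar x(t)),\tag{1.2}$$

where $\partial$ is Clarke's gradient. For more regular data there are versions with superdifferentials [5, 21]. Pathwise constraints are considered in [2, 6, 10, 15]; in [2, 10], controllability hypotheses keep the value function Lipschitz.

Bokanowski, Désilles and Zidani [3] removed controllability for intermediate and final constraints. They replaced $\vartheta$ by the Lipschitz auxiliary function $w$ of [1], and obtained relations with the Clarke gradient of $w$. Hermosilla and Zidani [12] carried this approach to running maximum costs and pathwise constraints.

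These works leave two questions. The first goes back to [9] and is emphasized in [3, Sects. 1 and 3]: which notion of gradient, if any, gives a relation with $\vartheta$ itself, when $\vartheta$ is merely lower semicontinuous? The second arises even for Lipschitz functions: is the convex hull in Clarke's gradient needed? The proofs in [3, 19] use support functions and separation, so they cannot avoid it. This matters because in practice one only knows approximations of $w$ or $\vartheta$, and a Clarke subgradient can stay far from all gradients of a uniformly convergent sequence.

We answer both questions with the microsupport of Kashiwara and Schapira [14]. Applied to an epigraph, it gives the homological subdifferential of Vichery [18], which records not only the minima and maxima of $x\mapsto\vartheta(t,x)-p\cdot x$ but also its topological saddles. Under hypotheses (H₀)–(H₃) below, which include convexity of the velocities but no controllability, we obtain three results.

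- Every optimal process has a multiplier that satisfies both relations (1.2) in this sense, with $\vartheta$ itself. The first holds at every time and the second at almost every time (Theorem 3.1).
- This co-state is a limit of rescaled gradients, taken at single points, of any uniform or increasing approximation of $\vartheta$ (Theorem 3.3).
- For Lipschitz costs and constraints, the relations of [3] for $w$ hold with a smaller, non-convex subdifferential (Theorem 3.4).

The paper is arranged as follows. Section 2 presents the normal cones and the hypotheses. Section 3 states the results and gives two examples. Section 4 contains the central argument, a multiplier rule in discrete time. Section 5 applies it on a time grid, and Section 6 passes to the limit.

## 2. STATEMENT OF THE PROBLEM. HYPOTHESES

### 2.1. Notations and preliminaries on the microsupport

Let $Y$ be a Euclidean space, with closed balls $\mathbb B(y,r)$ and unit ball $\mathbb B$. We fix a field $\mathbf k$ of coefficients. We write $H^*$ for Alexander–Spanier (equivalently, sheaf) cohomology, $H^*_c$ for cohomology with compact supports, and $H_*$ for singular homology.

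**Definition 2.1.** Let $S\subset Y$ be closed. A pair $(y,\xi)\in S\times Y$ is *critical* if there is a $C^1$ function $\phi$ with $\nabla\phi(y)=\xi$ and

$$\varinjlim_{V\ni y}H^*\big(S\cap V,\ S\cap V\cap\{\phi>\phi(y)\}\big)\ne0,\tag{2.1}$$

where $V$ runs over the open neighborhoods of $y$. The *homological normal cone* $N^h_S(y)$ is the set of $\xi$ such that $(y,\xi)$ is a limit of critical pairs.

Two closed sets $S,S'$ containing $y$ are *tangent at $y$* if there are continuous maps $\Theta,\Theta'$, defined near $y$ and of the form $y'\mapsto y'+o(|y'-y|)$, such that near $y$

$$\Theta(y')\in S'\Rightarrow y'\in S,\qquad \Theta'(y')\in S\Rightarrow y'\in S'.$$

The *reduced cone* $N^r_S(y)\subset N^h_S(y)$ is the intersection of the cones $N^h_{S'}(y)$ over all $S'$ tangent to $S$ at $y$.

Both notions are local. The map $N^h_S$ has closed graph and is empty outside $S$. If $\phi$ has a local maximum on $S$ at $y$, then (2.1) holds, so $N^h_S(y)$ contains the limiting normal cone. By definition, $-N^h_S(y)$ is the fibre $SS(\mathbf k_S)_y$ of the microsupport of the constant sheaf on $S$ [14, Def. 5.1.2].

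We use the following results of [14].

- **(K1)** (Prop. 5.1.3.) For $B$ closed, $SS(\mathbf k_{Y\setminus B})_y\subset SS(\mathbf k_B)_y\cup\{0\}$.
- **(K2)** (Prop. 5.4.1.) $N^h_{S\times S'}(y,y')\subset N^h_S(y)\times N^h_{S'}(y')$.
- **(K3)** (Prop. 5.4.14, applied near $y$.) If two sheaves satisfy $SS(\mathcal F)_y\cap-SS(\mathcal G)_y\subset\{0\}$, then $SS(\mathcal F\otimes\mathcal G)_y\subset SS(\mathcal F)_y+SS(\mathcal G)_y$.
- **(K4)** (Cor. 5.4.19, for a linear function.) If $\mathcal F$ has compact support and some nonzero vector belongs to none of the $SS(\mathcal F)_y$, then $H^*(Y;\mathcal F)=0$.
- **(K5)** (Prop. 5.1.1.) Let $\Lambda$ be a closed convex cone with $\xi\cdot v>0$ on $\Lambda\setminus\{0\}$, let $\varepsilon>0$, and put $L(y')=\{y''\in y'+\Lambda:\ \xi\cdot(y''-y)<\varepsilon\}$. If $H^*_c(L(y')\cap S)=0$ for all $y'$ near $y$, then $\xi\notin N^h_S(y)$.

The next lemma gives a way of excluding normal vectors.

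**Lemma 2.2.** *Let $y\in S$, and let $Q$ be a compact set on which $\xi\cdot v>0$. Suppose that, for some neighborhood $V_0$ of $y$ and some $s_0>0$, there is a continuous map $\mathcal V:(S\cap V_0)\times(0,s_0]\to Q$ with $y'+s\mathcal V(y',s)\in S$. Then $\xi\notin N^h_S(y)$.*

*Proof.* Take $y'\in S$ and $\phi\in C^1$ with $\phi(y')=0$ and $(y',\nabla\phi(y'))$ close to $(y,\xi)$. On any small open ball $V$ about $y'$ we have $\nabla\phi\cdot v\ge\sigma>0$ for $v\in Q$. Choose $s_1\in(0,s_0]$ and a smaller ball $V'$ such that $V'+[0,s_1]Q\subset V$ and $\phi>-\sigma s_1$ on $V'$.

The map $\mathrm{id}+s\mathcal V(\cdot,s)$ increases $\phi$ by at least $\sigma s$. As $s$ runs over $[0,s_1]$, these maps form a homotopy of pairs, from the inclusion of the pair (2.1) for $V'$ into that for $V$, to a map with values in $S\cap V\cap\{\phi>0\}$. The inclusion therefore induces zero in cohomology, and the limit (2.1) vanishes. □

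Constant maps $\mathcal V$ give three facts:

- $N^h_S=\{0\}$ at interior points;
- $N^h_S\subset\mathbb R_+\nabla\phi$ at boundary points of $S=\{\phi\le0\}$, if $\phi\in C^1$ and $\nabla\phi\neq0$ there;
- the normals to a translate of a closed convex cone lie in its polar cone.

Campa and Degiovanni [4] call a vector tangent if maps $\mathcal V$ as above exist with values in arbitrarily small balls about it. Thus $N^h_S$ is contained in their convex normal cone. It can be much smaller. For $S=\{y_2=|y_1|\}\subset\mathbb R^2$, their cone and Clarke's cone at $0$ are the whole plane. Sliding along $S$, with $Q=\{1\}\times[-1,1]$ or its opposite, gives $N^h_S(0)\subset\{|\xi_1|\le|\xi_2|\}$.

**Lemma 2.3.** *Let $\psi$ be lower semicontinuous and finite at $x$. Put $y=(x,\psi(x))$ and let $(p,-\lambda)\in N^h_{\operatorname{epi}\psi}(y)$.*

*(i) We have $\lambda\ge0$. If $\psi$ is Lipschitz near $x$, then $p\in\lambda\,\partial\psi(x)$.*

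*(ii) Suppose that $(p,-\lambda)\in N^r_{\operatorname{epi}\psi}(y)$. If $\psi$ is differentiable at $x$, then $p=\lambda\nabla\psi(x)$. If $\psi$ is Lipschitz near $x$, then $p\in\lambda\,\partial^{MP}\psi(x)$, where $\partial^{MP}$ is the Michel–Penot gradient [16].*

*Proof.* For (i), apply Lemma 2.2 with the constant vector $(0,1)$, and then with the vectors $(v,r)$, where $r$ exceeds Clarke's directional derivative $\psi^\circ(x;v)$.

For (ii), take $x=0$. If $\chi-\psi=o(|\cdot|)$, the two epigraphs are tangent: use $\Theta=\Theta':(x',z)\mapsto(x',z-\rho(|x'|))$, where $\rho(r)=o(r)$ is continuous and $|\chi-\psi|\le\rho(|\cdot|)$. In the differentiable case, apply (i) to an affine $\chi$.

In the Lipschitz case, the support function of $\partial^{MP}\psi(0)$ is

$$\sigma(v)=\sup_{v'}\limsup_{s\downarrow0}\frac{\psi(sv'+sv)-\psi(sv')}{s}.$$

By compactness, $\psi(x')-\psi(x'')\le\sigma(x'-x'')+o(|x'|+|x''|)$. Hence, for $\varepsilon>0$ and small $r$, the function

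$$\chi(x')=\min_{|x''|\le r}\big[\psi(x'')+\sigma(x'-x'')+\varepsilon|x'-x''|\big]$$

satisfies $0\le\psi-\chi=o(|\cdot|)$ near $0$. Also $\partial\chi(0)\subset\partial^{MP}\psi(0)+\varepsilon\mathbb B$. Apply (i) to $\chi$ and let $\varepsilon\to0$. □

We write $\partial^r\psi(x)=\{p:(p,-1)\in N^r_{\operatorname{epi}\psi}(x,\psi(x))\}$.

The following is a form of the lens lemma of Guillermou and Viterbo [11, Lem. 3.3].

**Lemma 2.4.** *Let $\Gamma\ne\{0\}$ be a closed convex cone containing no line. Let $A,B,S$ be closed sets such that $L=A\setminus B$ is bounded. Suppose that at every $y\in\overline L$*

$$N^h_A(y)\cup N^h_B(y)\subset-\Gamma,\qquad N^h_S(y)\cap\Gamma\subset\{0\}.$$

*Then $H^*_c(L\cap S)=0$ and $H^*_c(L\setminus S)=0$.*

*Proof.* The sheaf $\mathbf k_{L\cap S}=\mathbf k_A\otimes\mathbf k_{Y\setminus B}\otimes\mathbf k_S$ is supported in $\overline L$. By (K1) and (K3), its microsupport at $y$ lies in $\Gamma-N^h_S(y)$. Fix $\zeta\in\Gamma\setminus\{0\}$. This set does not contain $-\zeta$, because $\zeta+\Gamma\subset\Gamma\setminus\{0\}$. So (K4) gives $H^*_c(L\cap S)=0$. Replacing $S$ by $Y$ gives $H_c^*(L)=0$, and the long exact sequence gives $H^*_c(L\setminus S)=0$. □

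We say that locally Lipschitz functions $\psi_k$ *approximate $\psi$ near $x$* if, on some closed ball about $x$ and for some $\varepsilon_k\to0$,

$$\psi_k\le\psi+\varepsilon_k,\qquad \liminf_k\psi_k(x_k')\ge\psi(x')\ \text{ whenever }x_k'\to x'.\tag{2.2}$$

This covers locally uniform convergence. It also covers increasing pointwise convergence, as in exterior penalization. For uniform convergence the next lemma is essentially [18, Prop. 4.4]; see also [14, Exercise V.7].

**Lemma 2.5.** *Let $\psi$, $x$ and $(p,-\lambda)$ be as in Lemma 2.3, and let $\psi_k$ approximate $\psi$ near $x$. There are $x_k\to x$, $\lambda_k\ge0$ and $\zeta_k\in\partial\psi_k(x_k)$ with $\lambda_k(\zeta_k,-1)\to(p,-\lambda)$.*

*Proof.* We may assume $\xi:=(p,-\lambda)\ne0$. Put $S=\operatorname{epi}\psi$ and $S_k=\operatorname{epi}(\psi_k-\varepsilon_k-1/k)$. Suppose that the conclusion fails. By Lemma 2.3(i), there is a small $r\in(0,|\xi|)$ such that, along a subsequence, $N^h_{S_k}(y')$ misses $\mathbb B(\xi,r)$ for all $y'\in V:=\mathbb B(y,r)$.

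By (2.2), $S\cap V$ lies in the interior of each $S_k$, and every cluster point of a sequence $y_k\in S_k\cap V$ lies in $S$. Along a further subsequence, $S_k\cap V$ therefore decreases to $S\cap V$.

Let $\Gamma=\mathbb R_+\mathbb B(\xi,r)$ and $\Lambda=\{v:\xi\cdot v\ge r|v|\}$. The polar cone of $\Lambda$ is $-\Gamma$. For small $\varepsilon$ and $y'$ near $y$, the set $L=L(y')$ of (K5) has its closure in $V$, and Lemma 2.4 gives $H_c^*(L\cap S_k)=0$. These are the cohomology groups of the compact pairs $(\overline L\cap S_k,(\overline L\setminus L)\cap S_k)$. By continuity of Alexander–Spanier cohomology, $H^*_c(L\cap S)=0$. Then (K5) gives $\xi\notin N^h_S(y)$, a contradiction. □

### 2.2. Formulation of the problem

Our hypotheses are the following.

- **(H₀)** $U$ is a nonempty compact subset of a Euclidean space.
- **(H₁)** $f$ and $\ell$ are measurable in $t$ and continuous in $(x,u)$. They are Lipschitz in $x$ on bounded sets, uniformly in $(t,u)$, and $|f|+|\ell|\le c\,(1+|x|)$.
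- **(H₂)** $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, the sets $C_i$ are closed, and $g$ is locally Lipschitz.
- **(H₃)** The set $\{(f(t,x,u),\ell(t,x,u)+r):u\in U,\ r\ge0\}$ is convex for every $(t,x)$.

Taking $g\equiv-1$ removes the pathwise constraint. We write $y=(x,z)$, $F(t,y,u)=(f,-\ell)(t,x,u)$, and

$$E(t)=\operatorname{epi}\vartheta(t,\cdot),\qquad E=\{(t,y):y\in E(t)\}.$$

By the standard compactness theorem for trajectories, (1.1) has a solution whenever its value is finite. Moreover each $E(t)$ is closed, and $E$ is closed in the region $t\notin\{t_1,\dots,t_m\}$.

By (H₃) and Filippov's selection lemma, the $x$-component of a solution of $\dot{\mathbf y}\in\operatorname{co}F(s,\mathbf y,U)$ is generated by an ordinary control with no greater running cost. Concatenation then gives the dynamic programming principle in the following form.

**(DP)** Let $\mathbf y=(\mathbf x,\mathbf z)$ be such a solution on $[\tau,\tau']$. Suppose that $g(s,\mathbf x(s))\le0$ on this interval and that $\mathbf x(t_i)\in C_i$ for $\tau\le t_i<\tau'$. If $\mathbf y(\tau')\in E(\tau')$, then $\mathbf y(\tau)\in E(\tau)$.

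From now on, $\vartheta(0,x_0)$ is finite and $(\bar x,\bar u)$ is a globally optimal process from $(0,x_0)$. We put

$$\bar z(t)=\vartheta(0,x_0)-\int_0^t\ell(s,\bar x,\bar u)\,ds=\vartheta(t,\bar x(t)),\qquad\bar y=(\bar x,\bar z).$$

Let $G(t)=\emptyset$ if $g(t,\bar x(t))<0$. Otherwise let

$$G(t)=\operatorname{co}\{\lim\gamma_k:\ \gamma_k\in\partial_xg(s_k,x_k),\ (s_k,x_k)\to(t,\bar x(t))\}.$$

The graph of $G$ is compact. We denote by $\mathcal K[s,t]$ the convex cone generated by $0$ and the vectors $(\gamma,1)$ with $\gamma\in G(\tau)$, $\tau\in[s,t]\cap[0,T]$. This cone is closed.

## 3. MAIN RESULTS

**Theorem 3.1.** *Assume (H₀)–(H₃), and let $(\bar x,\bar u)$ be optimal with finite cost. There exist $\lambda_0\ge0$, vectors $\nu_0,\dots,\nu_m\in\mathbb R^d$, a function $a\in L^\infty(0,T;\mathbb R^d)$ and functions $(\eta,\mu):[0,T]\to\mathbb R^d\times\mathbb R_+$ such that the co-state*

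$$p(t)=\nu_0+\sum_{i\ge1,\ t_i\ge t}\nu_i+\eta(t)+\int_t^Ta(s)\,ds\tag{3.1}$$

*has the following properties.*

*(i) Non-triviality and transversality: $\lambda_0+\sum_{i=0}^m|\nu_i|+\mu(0)>0$, and*

$$(\nu_0,-\lambda_0)\in N^h_{\operatorname{epi}\varphi}(\bar y(T)),\qquad\nu_i\in N^h_{C_i}(\bar x(t_i))\quad(1\le i\le m).$$

*(ii) Co-state equation: $-a(t)\in\partial_xH(t,\bar x(t),\bar u(t),p(t),\lambda_0)$ for a.e. $t$, and*

$$(\eta,\mu)(T)\in\mathcal K[T,T],\qquad(\eta,\mu)(s)-(\eta,\mu)(t)\in\mathcal K[s,t]\quad(s\le t).\tag{3.2}$$

*(iii) Maximum condition: $H(t,\bar x(t),\bar u(t),p(t),\lambda_0)=\mathcal H(t,\bar x(t),p(t),\lambda_0)$ for a.e. $t$.*

*(iv) General sensitivity relation:*

$$\big(\mathcal H(t,\bar x(t),p(t),\lambda_0),\,p(t),\,-\lambda_0\big)\in N^r_{\operatorname{epi}\vartheta}(t,\bar y(t))\quad\text{for a.e. }t.\tag{3.3}$$

*(v) Partial sensitivity relation:*

$$(p(t),-\lambda_0)\in N^r_{\operatorname{epi}\vartheta(t,\cdot)}(\bar y(t))\quad\text{for every }t\in[0,T].\tag{3.4}$$

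**Remark 3.2.** Condition (3.2) describes the usual measure multiplier. The function $\mu$ is nonincreasing, and the measure $-d\mu$ is carried by the active times. Differentiation of measures gives $d\eta=\gamma\,d\mu$ with $\gamma(t)\in G(t)$. We impose no one-sided continuity: at an atom, the value $p(t)$ in (3.4) may contain only part of the jump.

The next statement involves no cohomology.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, its multiplier has the following property. For every $t\in[0,T]$ and every sequence $\psi_k$ that approximates $\vartheta(t,\cdot)$ near $\bar x(t)$ in the sense of (2.2), there are $x_k\to\bar x(t)$, $\lambda_k\ge0$ and $\zeta_k\in\partial\psi_k(x_k)$ such that*

$$\lambda_k\to\lambda_0,\qquad\lambda_k\zeta_k\to p(t).$$

*In particular, if $\lambda_0=1$ and the $\psi_k$ are $C^1$, then $\nabla\psi_k(x_k)\to p(t)$.*

The multiplier is chosen before the time and the approximation. For Lipschitz $\vartheta(t,\cdot)$ and $\lambda_0=1$, the vector $p(t)$ thus lies in every derivate container of this function in the sense of Warga [20].

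Suppose now that $C_i=\{g_i\le0\}$, and that $\varphi$ and the $g_i$ are locally Lipschitz. The auxiliary function of [1, 3, 12] is

$$w(t,x,z)=\min_{\mathbf u}\ \max\Big\{\varphi(\mathbf x(T))+\int_t^T\ell\,ds-z,\ \ \max_{t_i\ge t}g_i(\mathbf x(t_i)),\ \ \max_{s\in[t,T]}g(s,\mathbf x(s))\Big\},$$

where the trajectory starts at $(t,x)$ and is unconstrained. This function is locally Lipschitz in $(x,z)$, and also in $(t,x,z)$ away from the times $t_i$.

**Theorem 3.4.** *In this setting, and under the assumptions of Theorem 3.1, there are numbers $\lambda_0,\dots,\lambda_m\ge0$ and a co-state (3.1) satisfying (ii) and (iii), with*

$$\nu_0\in\lambda_0\partial\varphi(\bar x(T)),\qquad\nu_i\in\lambda_i\partial g_i(\bar x(t_i)),\qquad\lambda_ig_i(\bar x(t_i))=0\quad(i\ge1).$$

*The function $q(t)=\lambda_0+\sum_{i\ge1,\,t_i\ge t}\lambda_i+\mu(t)$ satisfies $q(0)=1$ and, with the convention $0\cdot A=\{0\}$,*

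$$
\begin{aligned}
(p(t),-\lambda_0)&\in q(t)\,\partial^r_{x,z}w(t,\bar y(t))&&\text{for every }t,\\
(\mathcal H(t,\bar x(t),p(t),\lambda_0),p(t),-\lambda_0)&\in q(t)\,\partial^r_{t,x,z}w(t,\bar y(t))&&\text{for a.e. }t.
\end{aligned}
$$

*If $q(t)>0$ and $C^1$ functions $w_k$ converge locally uniformly to $w(t,\cdot)$, then $q(t)\nabla w_k(y_k)\to(p(t),-\lambda_0)$ for some points $y_k\to\bar y(t)$.*

**Comments.** By Lemma 2.3, relations (3.3) and (3.4) imply their Clarke and Michel–Penot versions wherever $\vartheta$ is Lipschitz. They also give $p(t)=\lambda_0\nabla_x\vartheta(t,\bar x(t))$ at every time at which $\vartheta(t,\cdot)$ is differentiable at $\bar x(t)$, even if it is discontinuous at nearby points. If $f$ and $\ell$ are continuous, the closed graph of $N^h_E$ extends (3.3), with $N^h$ and $p(t^\pm)$, to all $t\notin\{0,t_1,\dots,t_m\}$.

The theorems assert neither normality nor non-degeneracy. As usual, the multiplier may be concentrated at $t=0$ when the pathwise constraint is active there. For irregular sets, the cones in (i) may be larger than the limiting normal cones.

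**Example 3.5 (the relations are strictly sharper than (1.2)).** Take $d=2$, $T=1$, $f=0$, $\varphi=0$ and no constraints. Let $\ell=u_1|x_1|+u_2x_2$, and let $U$ be the triangle with vertices $(2,-2)$, $(0,-1)$, $(0,2)$. Then $\vartheta(t,x)=(1-t)V(x)$, where

$$V(x)=\min(2|x_1|-2x_2,\,-x_2,\,2x_2)=\min(-x_2,2x_2)-(x_2-2|x_1|)^+.$$

The process $\bar x=0$, $\bar u=(1,0)$ is optimal. Its multipliers are normal, and its co-states are the arcs with $p(1)=0$ and $\dot p\in[-1,1]\times\{0\}$. The set $\partial V(0)$ is the triangle with vertices $(\pm2,-2)$ and $(0,2)$, which contains $[-1,1]\times\{0\}$. Hence *all* these co-states satisfy both relations (1.2).

Consider now the uniform approximations

$$V_k=\min(-x_2,2x_2)-(x_2-2|x_1|-1/k)^+.$$

Every Clarke subgradient $\zeta$ of $V_k$ has $\zeta_1=0$ (where $x_2<1/k$) or $\zeta_2\le-1$ (where $x_2>0$). By Lemma 2.5, the *only* co-state satisfying (3.4) is $p\equiv0$.

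**Example 3.6 (saddles are needed).** Take $d=2$, $T=2$, $U=[-1,1]$, $\varphi=0$ and no constraints. Let $f=(u,0)$, $\ell=0$ for $t\le1$, and $f=0$, $\ell=|x_1|+ux_2$ for $t>1$. The process $\bar x=0$, $\bar u=0$ is optimal, and each of its co-states has $p(1)=0$. But $\vartheta(1,x)=|x_1|-|x_2|$, and $0$ is neither a limiting subgradient nor a limiting supergradient of this function at the origin. So neither of these sets, nor their union, can be used in (3.4).

## 4. THE CASE OF A DISCRETE-TIME PROBLEM

Consider closed sets $S_j\subset Y_j$ ($0\le j\le n$) and $D_j\subset Z_j$ ($1\le j\le n$) in Euclidean spaces, all containing the origin. The $S_j$ play the role of epigraphs of value functions, and the $D_j$ are side constraints.

For $1\le j\le n$, let $\Phi_j$ be a continuous map from a neighborhood of $0$ in $Y_{j-1}\times\mathbb R_+^{k_j}$ to $Y_j\times Z_j$. We allow $k_j=0$ and $Z_j=\{0\}$. Let $\mathcal A_j$ be a nonempty compact convex set of linear maps from $Y_{j-1}\times\mathbb R^{k_j}$ to $Y_j\times Z_j$. We assume:

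- **(D₁)** $\operatorname{dist}(\Phi_j(v),\mathcal A_jv)=o(|v|)$;
- **(D₂)** $\Phi_j(y,\alpha)\in S_j\times D_j$ implies $y\in S_{j-1}$;
- **(D₃)** $0$ is not an interior point of $S_0$.

Condition (D₁) says that $\mathcal A_j$ is a prederivative in the sense of Ioffe [13]. Condition (D₂) is dynamic programming, and (D₃) is optimality.

**Theorem 4.1.** *Under (D₁)–(D₃), there are $\xi_j\in N^h_{S_j}(0)$, $\theta_j\in N^h_{D_j}(0)$ and $A_j\in\mathcal A_j$ such that $(\xi_n,\theta_1,\dots,\theta_n)\ne0$ and*

$$A_j^{\top}(\xi_j,\theta_j)\in\{\xi_{j-1}\}\times\mathbb R^{k_j}_+\qquad(1\le j\le n).$$

The idea is to start outside $S_0$, so that (D₂) keeps the state outside all the later sets. At each stage we move the state within the complement of $S_j$ and decrease $\xi_j\cdot y$, by an amount that measures how far $\xi_j$ is from being normal. We cannot expect to choose this move continuously in the parameters. The next lemma shows that the set of all such moves is as good as a continuous choice in homology. A fixed point argument then concludes, as in the classical proofs of the maximum principle [17, 20].

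**Lemma 4.2.** *Let $S\subset Y$ be closed with $0\in S$, and let $R,\varepsilon>0$. For all sufficiently small $h>0$ the following holds. Let $M$ be an oriented manifold without boundary. Let $\hat y:M\to Y\setminus S$ and $\xi:M\to Y$ be continuous, with $|\hat y|\le Rh$ and $|\xi|\le R$. Put*

$$s=\tfrac12\big(\operatorname{dist}(\xi,N^h_S(0))-\varepsilon\big)^+,$$

$$W=\big\{(\omega,y)\in M\times(Y\setminus S):\ |y-\hat y(\omega)|<h,\ \ \xi(\omega)\cdot(y-\hat y(\omega))<h(\varepsilon-s(\omega))\big\}.$$

*Then $W$ is open in $M\times Y$, and the projection induces a surjection $H_*(W)\to H_*(M)$.*

*Proof.* The set

$$\Sigma=\{\zeta:|\zeta|\le2R,\ \operatorname{dist}(\zeta,N^h_S(0))\ge\varepsilon\}$$

is compact and does not contain $0$. Since $N^h_S$ has closed graph, for small $h$ it misses $N^h_S(y)$ whenever $|y|\le(R+1)h$. Fix such an $h$.

Write $y=\hat y(\omega)+hv$ and set

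$$W'=\{(\omega,y):\ y\notin S,\ |v|<1,\ \xi\cdot v<\varepsilon-s|v|^2\}.$$

Both $W$ and $W'$ are open, and $W\subset W'$. The projection $W'\to M$ has the section $v=0$, so it is surjective in homology. It remains to show that $H_*(W)\to H_*(W')$ is an isomorphism.

The fibre of $W'\setminus W$ over $\omega$ is empty if $s(\omega)=0$. If $s(\omega)>0$, it is $L\setminus S$, where

$$L=\{y:\ \xi\cdot v\ge\varepsilon-s\}\setminus\{y:\ \xi\cdot v+s|v|^2\ge\varepsilon\};$$

these two conditions already force $|v|<1$. We have $\mathbb B(\xi,2s)\subset\Sigma$. So the cone $\Gamma=\mathbb R_+\mathbb B(\xi,2s)$ contains no line, and $N^h_S(y)\cap\Gamma\subset\{0\}$ on $\overline L$. The outer normals of the two sets defining $L$ are $-\xi$ and $-(\xi+2sv)$, and they belong to $-\Gamma\setminus\{0\}$ on $\overline L$. Lemma 2.4 gives $H^*_c(L\setminus S)=0$.

Thus every fibre of $\pi:W'\setminus W\to M$ has zero cohomology with compact supports. By proper base change [14, Prop. 2.6.7], $R\pi_!\mathbf k=0$, and so $H^*_c(W'\setminus W)=0$. Hence $H_c^*(W)\to H_c^*(W')$ is an isomorphism. Poincaré duality identifies this map with $H_*(W)\to H_*(W')$. □

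*Proof of Theorem 4.1.*

**Step 1: removing the side constraints.** Replace $S_j$ by $S_j\times D_1\times\dots\times D_j$. Extend $\Phi_j$ and the elements of $\mathcal A_j$ by the identity on $Z_1\times\dots\times Z_{j-1}$. The new system satisfies (D₁)–(D₃) and has no side constraints. Its adjoint relations keep the $Z_i$-component of the multiplier constant from stage $i$ on. By (K2), the conclusion for the new system implies that for the old one. So we assume $Z_j=\{0\}$.

**Step 2: parameters.** Let $Q=\mathbb B_{Y_n}\times\mathcal A_1\times\dots\times\mathcal A_n$, a compact convex subset of some $\mathbb R^N$ with $N\ge1$. A point $(\xi_n,A_1,\dots,A_n)\in Q$ determines $\xi_j$ and $\beta_j$ by the backward recursion

$$(\xi_{j-1},\beta_j)=A_j^\top\xi_j.$$

Let $\beta_j^-=\max(-\beta_j,0)$ componentwise, and define the continuous function

$$\Delta=\frac12\sum_{j=0}^n\operatorname{dist}(\xi_j,N^h_{S_j}(0))+\sum_{j=1}^n|\beta_j^-|^2 .$$

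We need a zero of $\Delta$ with $|\xi_n|=1$. By compactness, it suffices to find for each $\varepsilon\in(0,1)$ a point with $|\xi_n|=1$ and $\Delta\le C\varepsilon$, where $C$ does not depend on $\varepsilon$.

Let $\Omega=\mathbb R^N\cup\{\infty\}$ be the $N$-sphere. Tietze's theorem, followed by projection on $Q$, gives a retraction of $\Omega$ onto $Q$. Through it we regard $A_j,\xi_j,\beta_j$ as continuous functions on $\Omega$. Choose $R_0$ that bounds all $|\xi_j|$ and $|\beta_j|$, and such that $|\Phi_j(v)|\le R_0|v|$ near $0$.

**Step 3: a family of trajectories outside the sets $S_j$.** Fix $\varepsilon$ and let $h>0$ be small. By (D₃), choose $\hat y_0\notin S_0$ with $|\hat y_0|\le\varepsilon h$. Apply Lemma 4.2 to $S_0$, with $M=\Omega$, the constant map $\hat y_0$ and the function $\xi_0$. It gives an open set $W_0\subset\Omega\times Y_0$, whose last coordinate we call $y_0$.

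Suppose that $W_{j-1}$ has been built, with last coordinate $y_{j-1}\notin S_{j-1}$. Define on it

$$v_j=(y_{j-1},h\beta_j^-),\qquad\hat y_j=\Phi_j(v_j).$$

By (D₂), $\hat y_j\notin S_j$. Apply the lemma to $S_j$, with $M=W_{j-1}$ and the functions $\hat y_j,\xi_j$. It gives an open set $W_j\subset W_{j-1}\times Y_j$, with last coordinate $y_j$.

We have $|y_j|\le|\hat y_j|+h$ and $|\hat y_j|\le R_0(|y_{j-1}|+R_0h)$. So all these points, and the $v_j$, are bounded by $Rh$, with $R\ge R_0$ depending only on $R_0$ and $n$. The construction is therefore valid for small $h$. The projection $\pi:W_n\to\Omega$ is surjective in homology, and on $W_n$

$$\xi_j\cdot y_j\le\xi_j\cdot\hat y_j+h\big(\tfrac32\varepsilon-\tfrac12\operatorname{dist}(\xi_j,N^h_{S_j}(0))\big).\tag{4.1}$$

**Step 4: a coincidence point.** Since $y_n\notin S_n$, we have $y_n\neq0$. Define a continuous map $\Psi:W_n\to Q$ by

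$$\Psi=\Big(\frac{y_n}{|y_n|},\ \big(\operatorname{proj}_{\mathcal A_j}(A_j+\xi_jv_j^\top)\big)_{1\le j\le n}\Big),$$

with projections taken in the Frobenius norm. If $\pi$ and $\Psi$ differed everywhere, $\pi$ would be homotopic to the composition of $\Psi$ with the antipodal map of $\Omega$. As $Q$ is contractible, $\pi$ would induce zero on $H_N$, contrary to Step 3. So $\pi=\Psi$ at some point of $W_n$.

At this point the parameter lies in $Q$, and $|\xi_n|=1$ and $\xi_n\cdot y_n>0$. The characterization of projections shows that $A_j$ maximizes $A\mapsto\xi_j\cdot Av_j$ over $\mathcal A_j$. For small $h$, (D₁) then gives

$$\xi_j\cdot\hat y_j\le\xi_j\cdot A_jv_j+\varepsilon h=\xi_{j-1}\cdot y_{j-1}-h|\beta_j^-|^2+\varepsilon h.\tag{4.2}$$

Add (4.1) for $0\le j\le n$ and (4.2) for $1\le j\le n$, and use $\xi_0\cdot\hat y_0\le R_0\varepsilon h$. We obtain

$$0<\xi_n\cdot y_n\le h\big((R_0+3n+2)\,\varepsilon-\Delta\big).$$

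This is the estimate required in Step 2. □

## 5. SENSITIVITY RELATIONS AT FINITELY MANY TIMES

Let $\mathcal T$ be the set of $t\in(0,T)\setminus\{t_1,\dots,t_m\}$ at which $\bar y$ is differentiable. It has full measure. A *finite datum* consists of:

- a grid $0=s_0<\dots<s_J=T$ of mesh $\delta\le1$ that contains all the $t_i$;
- finitely many controls $\mathbf u_1,\dots,\mathbf u_k$;
- for each $j$, finitely many sets tangent to $E(s_j)$ at $\bar y(s_j)$;
- for each $s_j\in\mathcal T$, finitely many sets tangent to $E$ at $(s_j,\bar y(s_j))$.

Put $s_{J+1}=T$ and $I_j=[s_j,s_{j+1}]$, so that $I_J=\{T\}$. For $0\le j\le J$, define

$$\Gamma_j=\operatorname{co}\bigcup_{s\in I_j}G(s),\qquad b_{jl}=\int_{I_j}\big(F(s,\bar y,\mathbf u_l)-F(s,\bar y,\bar u)\big)\,ds .$$

Below, $C$ denotes constants that do not depend on the datum.

**Proposition 5.1.** *For each finite datum there are vectors $P_0,\dots,P_{J+1}\in\mathbb R^{d+1}$ with $|P_j|\le C$, vectors $\nu_i\in N^h_{C_i}(\bar x(t_i))$, numbers $\mu_j\ge0$, vectors $\gamma_j\in\Gamma_j$ (with $\mu_j=0$, $\gamma_j=0$ if $\Gamma_j=\emptyset$), and a measurable function $a$, such that the following hold.*

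*(a) $P_{J+1}\in N^h_{\operatorname{epi}\varphi}(\bar y(T))$ and $|P_{J+1}|+\sum_{i=1}^m|\nu_i|+\sum_{j=0}^J\mu_j=1$.*

*(b) $a(s)\in\partial_x(P_{j+1}\cdot F)(s,\bar y(s),\bar u(s))$ a.e. on $I_j$. With $\hat\nu_j=\nu_i$ if $s_j=t_i$, and $\hat\nu_j=0$ otherwise,*

$$\Big|P_j-P_{j+1}-\Big(\int_{I_j}a\,ds+\mu_j\gamma_j+\hat\nu_j,\ 0\Big)\Big|\le C\delta\,(|I_j|+\mu_j).$$

*(c) $\sum_{j}P_{j+1}\cdot b_{jl}\ge-C\delta$ for each $l$.*

*(d) $P_j\in N^h_{S'}(\bar y(s_j))$ for each chosen set $S'$ tangent to $E(s_j)$. If $s_j\in\mathcal T$, then $(-P_j\cdot\dot{\bar y}(s_j),P_j)\in N^h_{S'}(s_j,\bar y(s_j))$ for each chosen set $S'$ tangent to $E$ at that point.*

*Proof.* We build a chain to which Theorem 4.1 applies. Each set is translated so that its reference point is the origin. If necessary it is intersected with a small closed ball, to make it closed.

**Step 1: links at a fixed time.** At time $s_j$ the chain starts with $E(s_j)$. It goes to each chosen tangent set and returns to $E(s_j)$, by the maps $\Theta,\Theta'$ of Definition 2.1. These links satisfy (D₁) and (D₂) with $\mathcal A=\{\mathrm{Id}\}$. If $s_j\in\mathcal T$, the chain then passes to $E$ by the map $y\mapsto(s_j,y)$, and visits the chosen sets tangent to $E$ in the same way.

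A *flow link*, built in Steps 2–4, then leads to $E(s_{j+1})$ if $j<J$, and to $\operatorname{epi}\varphi$ if $j=J$. The whole chain begins with $E(0)$. Condition (D₃) holds because $\bar z(0)=\vartheta(0,x_0)$.

**Step 2: the flow.** The variables of the flow link are $(\tau,y)$ near $(s_j,\bar y(s_j))$ and a small $\alpha\in\mathbb R_+^k$. If $s_j\notin\mathcal T$, we freeze $\tau=s_j$ and omit the terms containing $\tau-s_j$. Put

$$v=(\tau-s_j,\ y-\bar y(s_j),\ \alpha),\qquad e=y-\bar y(s_j)-(\tau-s_j)\dot{\bar y}(s_j),\qquad\varrho=|e|+\sum_l\alpha_l .$$

Then $e=(e_x,e_z)$ is linear in $v$, and $y-\bar y(\tau)=e+o(|v|)$. The $o(|v|)$ terms may depend on the datum.

Let $\mathbf y=(\mathbf x,\mathbf z)$ be the solution on $I_j\cup[\tau,s_{j+1}]$ of

$$\dot{\mathbf y}=\Big(1-\sum_l\alpha_l\Big)F(s,\mathbf y,\bar u)+\sum_l\alpha_lF(s,\mathbf y,\mathbf u_l),\qquad\mathbf y(\tau)=y .$$

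Its endpoint depends continuously on $v$. Gronwall's lemma gives, uniformly in $s$,

$$|\mathbf y(s)-\bar y(s)-e|\le C|I_j|\varrho+o(|v|).\tag{5.1}$$

Define the locally Lipschitz map $F_j(e)=\int_{I_j}F(s,\bar y(s)+e,\bar u(s))\,ds$. Insert (5.1) in the integral equation for $\mathbf y-\bar y$. Replacing the lower limit $\tau$ by $s_j$ costs $O(|v|^2)$, and so does replacing $\mathbf y$ by $\bar y$ in the terms multiplied by $\alpha_l$. Therefore

$$\Big|\mathbf y(s_{j+1})-\bar y(s_{j+1})-e-\big(F_j(e)-F_j(0)\big)-\sum_l\alpha_lb_{jl}\Big|\le C\delta|I_j|\varrho+o(|v|).\tag{5.2}$$

By [8, Props. 2.6.2 and 2.6.5], the generalized Jacobian satisfies

$$\operatorname{dist}\big(F_j(e)-F_j(0),\ \partial F_j(0)e\big)=o(|e|).\tag{5.3}$$

**Step 3: the pathwise constraint.** If $\Gamma_j=\emptyset$, then $g(s,\mathbf x(s))<0$ on $[\tau,s_{j+1}]$ for small $v$.

Otherwise, by the definition of $G$, the active times in $I_j$ have an open neighborhood $O$ such that $\partial_xg(s,x)\subset\Gamma_j+\delta\mathbb B$ for $s\in O$ and $x$ uniformly close to $\bar x(s)$. For small $v$, the constraint holds strictly on $[\tau,s_{j+1}]\setminus O$. For $s\in O\cap[\tau,s_{j+1}]$, we use $g(s,\bar x(s))\le0$, the mean value theorem [8, Thm. 2.3.7] and (5.1). They give

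$$g(s,\mathbf x(s))\le c_j(v):=\max_{\gamma\in\Gamma_j}\gamma\cdot e_x+C\delta\varrho+\rho(|v|),\tag{5.4}$$

for a suitable continuous function $\rho(r)=o(r)$. Thus, for small $v$, the inequality $c_j(v)\le0$ ensures the constraint on all of $[\tau,s_{j+1}]$.

**Step 4: the flow link.** Define

$$\Phi(v)=\big(\mathbf y(s_{j+1})-\bar y(s_{j+1}),\ c_j(v),\ e_x\big).$$

The second component is present only if $\Gamma_j\ne\emptyset$, and its side constraint is $(-\infty,0]$. The third is present only if $s_j=t_i$ for some $i$, and its side constraint is $C_i-\bar x(t_i)$. Condition (D₂) follows from Step 3 and (DP). For $j=J$ it follows from Step 3 and the definition of $E(T)$.

By (5.2)–(5.4), condition (D₁) holds for the compact convex set of linear maps

$$v\mapsto\Big((\mathrm{Id}+A+B)e+\sum_l\alpha_l(b_{jl}+r_l),\ \ \gamma\cdot e_x+r\cdot e+C\delta\sum_l\alpha_l,\ \ e_x\Big),$$

where $A\in\partial F_j(0)$, $\gamma\in\Gamma_j$, $\|B\|,|r_l|\le C\delta|I_j|$ and $|r|\le C\delta$.

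**Step 5: the multipliers.** Apply Theorem 4.1. By Step 1, all the sets in $\mathbb R^{d+1}$ attached to time $s_j$ carry the same vector $P_j$. The time-space sets carry the same vector $(h_j,P_j)$. Let $P_{J+1}$ be the vector attached to $\operatorname{epi}\varphi$, and let $\mu_j\ge0$ and $\nu_i$ be the multipliers of the side constraints. Rescaling gives (a).

The maps in Step 4 depend on $(\tau,y)$ only through $e$. So the adjoint relation of the flow link gives $h_j=-P_j\cdot\dot{\bar y}(s_j)$, which proves (d). For admissible $A,B,\gamma_j,r,r_l$ depending on $j$, it also gives

$$P_j=(\mathrm{Id}+A+B)^\top P_{j+1}+(\mu_j\gamma_j+\hat\nu_j,0)+\mu_jr,\tag{5.5}$$

$$P_{j+1}\cdot(b_{jl}+r_l)+C\delta\mu_j\ge0.\tag{5.6}$$

From (5.5) we get $|P_j|\le(1+C|I_j|)|P_{j+1}|+C\mu_j+|\hat\nu_j|$, and hence $|P_j|\le C$. By [8, Thms. 2.6.6 and 2.7.2],

$$A^\top P_{j+1}\in\partial(P_{j+1}\cdot F_j)(0)\subset\int_{I_j}\partial_y(P_{j+1}\cdot F)(s,\bar y,\bar u)\,ds .$$

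Since $F$ does not depend on $z$, this vector has the form $(\int_{I_j}a\,ds,0)$, and (b) follows. Summing (5.6) over $j$ gives (c). □

## 6. PROOF OF THE MAIN RESULTS

*Proof of Theorem 3.1.* We use the classical passage from finite families of variations to a single multiplier.

For a finite datum $\kappa$ and $t\in[0,T]$, let $j(t)$ be the least index with $s_j\ge t$. Define

$$P^\kappa(t)=P_{j(t)},\qquad(\eta^\kappa,\mu^\kappa)(t)=\sum_{j=j(t)}^J\mu_j(\gamma_j,1).$$

Thus $P^\kappa=P_{j+1}$ on $(s_j,s_{j+1}]$. By Proposition 5.1, the functions $P^\kappa,\eta^\kappa,\mu^\kappa,a^\kappa$ are uniformly bounded, and $P^\kappa$ has total variation at most $C$. Moreover

$$P^\kappa(t)=P^\kappa_{J+1}+\Big(\sum_{t_i\ge t}\nu^\kappa_i+\eta^\kappa(t)+\int_t^Ta^\kappa ds,\ 0\Big)+O(\delta).\tag{6.1}$$

The finite data are directed by inclusion, and $\delta\to0$ along this net. By Tychonoff's theorem and weak compactness, there is a subnet along which:

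- $P^\kappa_{J+1}\to(\nu_0,-\lambda_0)$ and $\nu_i^\kappa\to\nu_i$;
- $(P^\kappa,\eta^\kappa,\mu^\kappa)(t)\to(P,\eta,\mu)(t)$ for every $t$;
- $a^\kappa\to a$ weakly in $L^2$.

By (6.1), $P=(p,-\lambda_0)$ with $p$ given by (3.1). Proposition 5.1(a) and the closedness of the cones give (i), and Lemma 2.3 gives $\lambda_0\ge0$.

We also have $P^\kappa\to P$ in $L^1$. Indeed $P^\kappa-P$ has variation at most $2C$, so for every integer $n\ge1$

$$\|P^\kappa-P\|_{L^1}\le\frac Tn\sum_{i=1}^n\big|(P^\kappa-P)(iT/n)\big|+\frac{2CT}n .$$

*Co-state equation.* Let $\mathcal D(s)=\partial_x(P(s)\cdot F)(s,\bar y(s),\bar u(s))$. The sum rule gives

$$\operatorname{dist}(a^\kappa(s),\mathcal D(s))\le C|P^\kappa(s)-P(s)|\quad\text{a.e.}$$

The functional $a'\mapsto\int_0^T\operatorname{dist}(a'(s),\mathcal D(s))\,ds$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. So it vanishes at $a$. Since $H=-P\cdot F$, this is the inclusion in (ii).

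Next, $(\eta^\kappa,\mu^\kappa)(T)\in\mathcal K[T,T]$, and for $s\le t$

$$(\eta^\kappa,\mu^\kappa)(s)-(\eta^\kappa,\mu^\kappa)(t)\in\mathcal K[s,t+\delta].$$

The graph of $G$ is compact, so $\bigcap_{\delta>0}\mathcal K[s,t+\delta]=\mathcal K[s,t]$ by Carathéodory's theorem. This proves (3.2).

*Maximum condition.* Every control $\mathbf u$ eventually belongs to the datum. Proposition 5.1(c) therefore gives

$$\int_0^TP\cdot\big(F(s,\bar y,\mathbf u)-F(s,\bar y,\bar u)\big)\,ds\ge0 .$$

Taking for $\mathbf u$ a measurable maximizer of the Hamiltonian (see [7, Chap. 6]) gives (iii).

*Sensitivity relations.* Fix $t\in[0,T]$ and a set $S'$ tangent to $E(t)$ at $\bar y(t)$. Eventually $t$ is a grid point and $S'$ belongs to the datum. Then $P^\kappa(t)\in N^h_{S'}(\bar y(t))$, and the same holds for $P(t)$. Since $S'$ is arbitrary, (3.4) follows.

The same argument gives

$$(-P(t)\cdot\dot{\bar y}(t),P(t))\in N^r_E(t,\bar y(t))\qquad\text{for all }t\in\mathcal T.$$

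By (iii), the first component equals $\mathcal H(t,\bar x(t),p(t),\lambda_0)$ for a.e. $t$. This proves (3.3). □

*Proof of Theorem 3.3.* Combine (3.4), the inclusion $N^r\subset N^h$, and Lemma 2.5. □

*Proof of Theorem 3.4.* Add a scalar state $c$ with $\dot c=0$. Take the final cost $\varphi(x)-c$, the constraint sets $\operatorname{epi}g_i$, and the pathwise constraint $g(t,x)-c\le0$. This problem satisfies (H₀)–(H₃), and $((\bar x,0),\bar u)$ is optimal. Its value function $\tilde\vartheta$ satisfies

$$\tilde\vartheta(t,x,c)\le z\iff w(t,x,z)\le c.$$

So the epigraphs of $\tilde\vartheta$ and $w$ coincide after exchanging $z$ and $c$. Also $w(t,\bar y(t))=0$, because $w$ is continuous in $z$ and $\bar z(t)=\vartheta(t,\bar x(t))$.

Apply Theorem 3.1 to this problem. By Lemma 2.3(i), its transversality vectors have the form $(\nu_i,-\lambda_i)$, $0\le i\le m$, with the stated inclusions. The vector for an inactive constraint vanishes. The $c$-component of the pathwise multiplier is $-\mu$, and the dynamics do not depend on $c$. Hence the $c$-component of the co-state is $-q(t)$.

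If $q(0)=0$, all the multipliers vanish, which is excluded. So we may normalize $q(0)=1$. Relation (3.4) becomes

$$(p(t),-\lambda_0,-q(t))\in N^r_{\operatorname{epi}w(t,\cdot)}(\bar y(t),0),$$

and (3.3) transforms in the same way. When $q(t)>0$, divide by $q(t)$. When $q(t)=0$, the other components vanish by Lemma 2.3(i), since $w$ is Lipschitz. This gives both relations. The last assertion follows from Lemma 2.5. □
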